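# A short proof that the limiting solutions of subgradient dynamics are linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding and Lestas characterized the asymptotic behaviour of the subgradient method for a concave-convex function on a convex domain. When an equilibrium point exists, the $\omega$-limit set lies in the minimal face containing the equilibria and consists of solutions of an explicit linear ODE. We give a short, self-contained proof of this result in its full generality. The motion on the $\omega$-limit set is first shown to be a linear rotation. A centroid then supplies an equilibrium in the relative interior of this set, which identifies the face, and one differentiation identifies the ODE. Neither the theory of almost periodic flows nor a prior classification of the unconstrained dynamics is needed.

## I. Introduction

In [11], [12] Holding and Lestas studied the saddle point dynamics of Arrow, Hurwicz and Uzawa [1] for functions that need not be strictly concave-convex. The second paper treats the subgradient method, in which a projection keeps the state inside a convex set $K$. Such projections arise whenever primal-dual algorithms are applied to problems with inequality constraints, and they make the vector field discontinuous.

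Convergence has been proved under strictness assumptions in [1], [3], [9], and from an observability condition on polyhedral domains in [16]. In general, oscillations can persist. The main result of [12] describes them: the limiting solutions obey the smooth dynamics on the affine span of one face of $K$, and they solve an explicit linear ODE. Linear limiting dynamics were also derived in [10] for Lagrangians satisfying strict complementary slackness, and an analogous face appears in [13] for learning in zero-sum games.

To our knowledge, the proof in [12] is the only one that covers the general case. It obtains a flow of isometries from theorems of Della Riccia [5] and Ellis [8]. It then controls the projection term along a countable dense family of trajectories, and locates the face through mean values of almost periodic functions. Linearity comes last, from the separate classification in [11].

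Our aim is to show that most of this work disappears if linearity is proved first. That non-expansive dynamics are affine on their limit sets goes back to Edelstein [7] and to Dafermos and Slemrod [4]. The closest version is due to Duvall and Sontag [6], who show that a smooth system which is non-expansive in a strictly convex norm, and has a bounded trajectory, is linear on a convex attractor. These results do not identify the face or the projection term. We reprove the Euclidean case directly and add one observation: *the relative interior of the $\omega$-limit set contains an equilibrium point*. The face and the linear ODE then follow in a few lines each.

Sections II and III fix the notation and the problem. The results are stated in Section IV and proved in the Appendix.

## II. Preliminaries

Points of $\mathbb R^{n+m}$ are written $z=(x,y)$, and $|\cdot|$ is the Euclidean norm. A function is $C^k$ on a closed set if it is the restriction of a $C^k$ function on a neighbourhood.

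### A. Convex analysis

For a non-empty closed convex set $K$, let $P_K$ be the nearest point projection onto $K$. The normal cone at $z\in K$ is
$$N_K(z)=\{\nu:\nu^T(w-z)\le0\text{ for all }w\in K\}.$$
For an affine subspace $V$ this is the subspace $N_V$ orthogonal to $V$.

*1) Concave-convex functions and saddle points.* Consider a domain
$$K=K_x\times K_y,\qquad K_x\subseteq\mathbb R^n,\ K_y\subseteq\mathbb R^m\text{ non-empty, closed and convex.}\tag{1}$$
A function $\varphi$ on $K$ is *concave-convex* if it is concave in $x$ and convex in $y$.

**Definition 1** (Restricted saddle point). A point $(\bar x,\bar y)\in K$ is a *$K$-restricted saddle point* of $\varphi$ if $\bar x$ maximizes $\varphi(\cdot,\bar y)$ on $K_x$ and $\bar y$ minimizes $\varphi(\bar x,\cdot)$ on $K_y$.

*2) Faces and relative interiors.* Let $K$ now be any closed convex set.

**Definition 2** (Face). A *face* of $K$ is a convex subset that contains every segment of $K$ whose relative interior it meets. The intersection of all faces containing a given subset is a face, called the *minimal face* containing that subset.

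We use four elementary facts (see [14] for background).

(a) The relative interior $\operatorname{relint}C$ of a non-empty convex set $C$ is dense in $C$.

(b) If $C\subseteq K$ is convex, a face of $K$ that meets $\operatorname{relint}C$ contains $C$. Indeed, a segment from a point of $C$ to a point of $\operatorname{relint}C$ can be prolonged within $C$.

(c) If $\nu\in N_K(z)$, then $\{w\in K:\nu^T(w-z)=0\}$ is a face, since it is the set where a linear function is maximal on $K$.

(d) The centroid of a non-empty compact convex set, for Lebesgue measure on its affine span, lies in its relative interior. Otherwise a supporting hyperplane would give an affine function, non-constant on the set, whose mean equals its maximum.

### B. Dynamical systems

**Definition 3** (Semi-flow and $\omega$-limit set). A *semi-flow* on $K$ is a family of maps $\phi_t:K\to K$, $t\ge0$, continuous in $(t,z)$, with $\phi_0=\mathrm{id}$ and $\phi_{t+s}=\phi_t\circ\phi_s$. It is a *flow* if $t$ ranges over $\mathbb R$. An *equilibrium point* is a point fixed by every $\phi_t$. The *$\omega$-limit set* $\Omega$ consists of all limits $\lim_j\phi_{\tau_j}(u)$ with $u\in K$ and $\tau_j\to\infty$.

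In particular, $\Omega$ contains every equilibrium point. A trajectory $z(t)$ *converges to a trajectory* $w(t)$ if $|z(t)-w(t)|\to0$. The semi-flow is *globally convergent* if each trajectory converges to an equilibrium point.

**Definition 4** (Pathwise stability). A semi-flow is *pathwise stable* if $|\phi_t(z)-\phi_t(w)|$ is non-increasing in $t$ for all $z,w\in K$. Equivalently, every $\phi_t$ is $1$-Lipschitz.

A *Carathéodory solution* of an ODE is a locally absolutely continuous curve that satisfies it at almost every time.

## III. Problem formulation

**Definition 5** (Subgradient method). Let $\varphi$ be $C^2$ and concave-convex on $K$, and put $f=(\varphi_x,-\varphi_y)$. The *subgradient method* on $K$ is the semi-flow of Carathéodory solutions of
$$\dot z=f(z)-P_{N_K(z)}(f(z)).\tag{2}$$
The *gradient method* is the equation $\dot z=f(z)$.

Following [12], we also consider (2) in a more general setting.

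**(H)** The set $K\subseteq\mathbb R^{n+m}$ is non-empty, closed and convex. The map $f:K\to\mathbb R^{n+m}$ is continuous and satisfies
$$(f(z)-f(w))^T(z-w)\le0\qquad\text{for all }z,w\in K.\tag{3}$$
The semi-flow $\phi$ consists of the Carathéodory solutions of (2).

As in [12], the existence of solutions is part of the setting. It is classical for these equations (see [2]). The following standard lemma is proved in the Appendix for completeness.

**Lemma 6.** *Under (H) the semi-flow is pathwise stable. The subgradient method on a domain (1) satisfies (H), and its equilibrium points are exactly the $K$-restricted saddle points.*

The problem is to describe $\Omega$ and the motion on it. The contributions of this paper are as follows.

- We give an elementary proof of the description in [12], including the linear ODE and the convergence criterion. No result of [11] or [12] is used.
- We show that $\operatorname{relint}\Omega$ contains an equilibrium point, and that constant distance from this single point characterizes the trajectories in $\Omega$.

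## IV. Main results

Each subsection below contains the main theorem of the subsection of [12, Section IV] with the same title. Theorem 9 identifies the limiting dynamics under (H), Theorem 11 specializes it to the subgradient method, and Theorem 13 gives the linear ODE. All three rest on Proposition 7.

Throughout, $F$ is the minimal face of $K$ containing all equilibrium points, $V$ is its affine span, and $\Pi=I-P_{N_V}$ is the orthogonal projection onto $N_V^\perp$. Any chosen equilibrium point can be moved to the origin by a translation.

### A. Pathwise stability and convex projections

**Proposition 7.** *Let $\phi$ be a pathwise stable semi-flow on a closed convex set $K\subseteq\mathbb R^{n+m}$, with $0$ an equilibrium point. Let $L$ be the linear span of its $\omega$-limit set $\Omega$.*

*(i) The set $\Omega$ is closed and convex. There is a skew-symmetric linear map $M:L\to L$ such that $\phi_t=e^{tM}$ on $\Omega$ for $t\ge0$, and $e^{tM}\Omega=\Omega$ for all $t\in\mathbb R$.*

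*(ii) There is an equilibrium point $c\in\operatorname{relint}\Omega$.*

*(iii) Every trajectory converges to a trajectory in $\Omega$.*

*(iv) A trajectory lies in $\Omega$ if and only if its distance from $c$ is constant.*

*Remark 8.* Parts (i) and (iii) are known in substance [4], [6], [7], [12]. Part (ii) is what connects them to the faces of $K$. Part (iv) is needed only for Theorem 11(ii).

**Theorem 9.** *Assume (H), and suppose that an equilibrium point exists. Then $\Omega$ is a closed convex subset of $F$, on which $\phi$ extends to a flow of isometries. The trajectories of this flow satisfy, for every $t\in\mathbb R$,*
$$\dot z=f(z)-P_{N_V}(f(z))=\Pi f(z).\tag{4}$$

*Remark 10.* In [12] it is assumed that $f\in C^1$. The vector field of (4) is then $C^1$, so (4) determines the flow on $\Omega$ uniquely. Our proof needs only continuity of $f$.

### B. The subgradient method

To compare with the gradient method, let $\varphi$ be $C^2$ and concave-convex on a set $D\supseteq K$ of the form (1). Both $D=K$ and $D=\mathbb R^{n+m}$ are allowed. A *saddle point* is a zero of $f$ in $D$. Let $\mathcal S$ be the set of solutions $z:\mathbb R\to D$ of the gradient method whose distance from each saddle point is constant.

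**Theorem 11.** *Let $K$ be as in (1), and let $\varphi$ be $C^2$ and concave-convex on $K$ with a $K$-restricted saddle point. Then the $\omega$-limit set $\Omega$ of the subgradient method is convex and carries a flow of isometries. Moreover:*

*(i) The trajectories in $\Omega$ solve (4), where $V$ is the affine span of the minimal face containing all $K$-restricted saddle points.*

*(ii) If a saddle point lies in the interior of $K$, the trajectories in $\Omega$ are exactly the $z\in\mathcal S$ with $z(\mathbb R)\subseteq K$.*

**Example 12.** The following system is taken from [12]. Let $\varphi=-\frac12x_1^2+(x_1+x_2)y$ and $K=\{x_1\ge a\}\subseteq\mathbb R^3$, with $a\ge0$. The only equilibrium point is $(a,-a,0)$. Hence $F=\{x_1=a\}$, and (4) rotates this plane about the equilibrium. A solution of (4) in $F$ also solves (2) exactly when $\varphi_{x_1}=y-a\le0$ along it. Therefore
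$$\Omega=\{(a,x_2,y):(x_2+a)^2+y^2\le a^2\}.$$
The point $c$ of Proposition 7 is the centre of this disc.

### C. A general convergence criterion

The skew-symmetric and symmetric parts of the Jacobian of $f=(\varphi_x,-\varphi_y)$ are
$$A(z)=\begin{bmatrix}0&\varphi_{xy}(z)\\-\varphi_{yx}(z)&0\end{bmatrix},\qquad B(z)=\begin{bmatrix}\varphi_{xx}(z)&0\\0&-\varphi_{yy}(z)\end{bmatrix}.$$

**Theorem 13.** *In the setting of Theorem 11, let $0$ be a $K$-restricted saddle point. Every trajectory in $\Omega$ satisfies, for all $t\in\mathbb R$ and $r\in[0,1]$,*
$$\dot z(t)=\Pi A(0)\Pi\,z(t),\tag{5}$$
$$z(t)\in\ker\big(\Pi B(rz(t))\Pi\big)\cap\ker\big(\Pi(A(rz(t))-A(0))\Pi\big).\tag{6}$$
*The subgradient method is globally convergent if and only if none of its non-constant trajectories satisfies both (5) and (6).*

*Remark 14.* The product structure of $K$ enters only through Lemma 6. Theorems 11 and 13 therefore hold on any closed convex $K$ on which (3) holds, with "equilibrium point" in place of "$K$-restricted saddle point". This covers every closed convex $K$ when $\varphi$ is concave-convex on $\mathbb R^{n+m}$.

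## V. Conclusion

We have reproved the Holding–Lestas description of limiting subgradient dynamics from the Arzelà–Ascoli theorem and elementary convexity. The proof never examines the projection term on the relative boundary of $\Omega$. Once the motion is known to be linear, this term is given by a continuous expression, so it suffices to study it on the relative interior.

## Appendix: Proofs of the main results

### A. Outline of the proofs

We find one sequence of times along which every point of $\Omega$ returns to itself, and deduce Proposition 7 from it. Two applications of fact (b) then give $\Omega\subseteq F$ and the identity $\Pi f(z)=Mz$ on $\Omega$, which prove Theorem 9. Differentiating this identity along rays gives Theorem 13.

Three devices are borrowed. Taking differences of times along a convergent sequence of iterates is the usual construction of the limit retraction of a non-expansive map (see [15] for this notion). The midpoint argument in Step 2 is standard, and versions of it appear in [6] and [11]. The centroid is the classical common fixed point of the symmetries of a convex body.

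### B. Convergence to a flow of isometries

*Proof of Lemma 6.* Let $z,w$ solve (2), with projection terms $\nu\in N_K(z)$ and $\mu\in N_K(w)$. For almost every $t$,
$$\tfrac{d}{dt}\tfrac12|z-w|^2=(f(z)-f(w))^T(z-w)+\nu^T(w-z)+\mu^T(z-w)\le0.$$
This is pathwise stability.

For the subgradient method, take $z=(x,y)$ and $w=(x',y')$ in $K$. Concavity in $x$ and convexity in $y$ give
$$f(z)^T(w-z)\ge\varphi(x',y)-\varphi(x,y').$$
Exchanging $z$ and $w$ and adding yields (3). Finally, $z$ is an equilibrium point exactly when $f(z)\in N_K(z)=N_{K_x}(x)\times N_{K_y}(y)$. These are the first order optimality conditions for the two convex problems in Definition 1. ∎

*Proof of Proposition 7.*

**Step 1: Common return times.** The maps $\phi_t$ are $1$-Lipschitz and satisfy $|\phi_t(u)|\le|u|$. By the Arzelà–Ascoli theorem there are times $t_k\to\infty$ such that $\phi_{t_k}(u)$ converges for every $u\in K$. Passing to a subsequence, we may assume that $s_k:=t_{k+1}-t_k\ge k$. We claim that
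$$\Omega=\{z\in K:\phi_{s_k}(z)\to z\}.\tag{7}$$
The inclusion $\supseteq$ holds by definition. Conversely, let $z=\lim_j\phi_{\tau_j}(u)$ with $\tau_j\to\infty$. For $\tau_j\ge t_k$, the map $\phi_{\tau_j-t_k}$ is $1$-Lipschitz, so
$$|\phi_{s_k}(\phi_{\tau_j}(u))-\phi_{\tau_j}(u)|\le|\phi_{t_{k+1}}(u)-\phi_{t_k}(u)|.$$
Letting $j\to\infty$ and then $k\to\infty$ gives $\phi_{s_k}(z)\to z$.

The maps $\phi_{s_k}$ are $1$-Lipschitz and commute with $\phi_t$. Hence (7) shows that $\Omega$ is closed and that $\phi_t(\Omega)\subseteq\Omega$.

**Step 2: Isometry and convexity.** For $z,w\in\Omega$ and $s_k\ge t$,
$$|\phi_{s_k}(z)-\phi_{s_k}(w)|\le|\phi_t(z)-\phi_t(w)|\le|z-w|.$$
The left side tends to $|z-w|$, so $\phi_t$ is an isometry on $\Omega$.

Let $p=\frac12(z+w)\in K$. The point $\phi_t(p)$ is within $\frac12|z-w|$ of both $\phi_t(z)$ and $\phi_t(w)$, which are $|z-w|$ apart. It is therefore their midpoint. Taking $t=s_k$ gives $\phi_{s_k}(p)\to p$, so $p\in\Omega$. Since $\Omega$ is closed, it is convex.

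**Step 3: Linearity.** On $\Omega$ the isometry $\phi_t$ fixes $0$, so it preserves inner products. Thus
$$\Big|\sum_i a_i\phi_t(z_i)\Big|=\Big|\sum_i a_iz_i\Big|\qquad(z_i\in\Omega,\ a_i\in\mathbb R),$$
and $\phi_t|_\Omega$ extends to a well-defined orthogonal linear map $U_t:L\to L$. Since $\Omega$ spans $L$, the family $U_t$ is continuous, with $U_0=I$ and $U_{t+s}=U_sU_t$.

Such a family is a matrix exponential. Indeed, $J=\int_0^hU_s\,ds$ is invertible for small $h>0$, so $U_t=J^{-1}\int_t^{t+h}U_s\,ds$ is differentiable, and $\dot U_t=MU_t$ with $M=\dot U_0$. Orthogonality of $U_t=e^{tM}$ makes $M$ skew-symmetric.

For $z\in\Omega$ and any $t\in\mathbb R$, (7) gives $e^{tM}z=\lim_k\phi_{t+s_k}(z)\in\Omega$. Applying this to $t$ and $-t$ gives $e^{tM}\Omega=\Omega$, which proves (i).

**Step 4: The centroid.** The set $C=\{z\in\Omega:|z|\le1\}$ is compact and convex. Its affine span is $L$, because $\Omega$ is convex and contains $0$. Each orthogonal map $e^{tM}$ carries $C$ onto itself, and so fixes its centroid $c$. Hence $c$ is an equilibrium point, and by fact (d), $c\in\operatorname{relint}C\subseteq\operatorname{relint}\Omega$. This proves (ii).

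**Step 5: General trajectories.** Let $z\in K$. Along a subsequence, $\phi_{s_k}(z)$ converges to some $w\in\Omega$, and $\phi_{s_k}(w)\to w$ by (7). The non-increasing function $|\phi_t(z)-\phi_t(w)|$ therefore tends to $0$. This proves (iii).

For (iv), trajectories in $\Omega$ keep their distance from $c$ by Step 2. For the converse, move $c$ to the origin and apply (i) there. Suppose that $|\phi_t(z)|=\rho$ for all $t\ge0$, and let $w$ be as above, so that $|w|=\rho$. Since $0\in\operatorname{relint}\Omega$, we have $-\varepsilon w\in\Omega$ for some $\varepsilon>0$. Comparing the trajectories of $z$ and $-\varepsilon w$ gives
$$|z+\varepsilon w|\ge\lim_{t\to\infty}|\phi_t(z)+\varepsilon e^{tM}w|=(1+\varepsilon)\rho.$$
Squaring yields $z^Tw\ge\rho^2$, that is, $|z-w|^2\le0$. Hence $z=w\in\Omega$. ∎

*Proof of Theorem 9.* Move an equilibrium point to the origin. By Lemma 6 and Proposition 7, $\Omega$ is closed and convex and carries the flow of isometries $e^{tM}$.

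**Step 1: The face.** The face $F$ contains the equilibrium point $c\in\operatorname{relint}\Omega$. By fact (b), $\Omega\subseteq F$. In particular $L\subseteq V$, so $\Pi$ is the identity on $L$.

**Step 2: The equation.** It remains to prove that
$$\Pi f(z)=Mz\qquad\text{for all }z\in\Omega.\tag{8}$$
Both sides are continuous, so by fact (a) we may assume that $z\in\operatorname{relint}\Omega$. The trajectory $z(t)=e^{tM}z$ stays in $\operatorname{relint}\Omega$, because $e^{tM}$ is a linear bijection of $L$ that preserves $\Omega$. By (2), for almost every $t\ge0$,
$$\nu:=f(z(t))-Mz(t)\in N_K(z(t)).$$
Fix such a $t$. By fact (c), the set $\{w\in K:\nu^T(w-z(t))=0\}$ is a face containing $z(t)$. By fact (b) it contains $\Omega$, hence all equilibrium points, and hence $F$. Thus $\nu\in N_V$, which says that $\Pi f(z(t))=Mz(t)$. Letting $t\to0$ through such times gives (8). ∎

### C. Subgradient method

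*Proof of Theorem 11.* Everything except (ii) follows from Lemma 6 and Theorem 9. In case (ii), the face $F$ meets the interior of $K$. Hence $F=K$ by fact (b), and $\Pi=I$.

A trajectory $z$ in $\Omega$ therefore solves the gradient method and stays in $K$. Its distance from any saddle point is non-increasing, by (3) on $D$. Since $z(t+s_k)\to z(t)$ for each $t$ by (7), this distance is constant. Thus $z\in\mathcal S$.

Conversely, let $z\in\mathcal S$ with $z(\mathbb R)\subseteq K$. For $\nu\in N_K(z(t))$, the function $s\mapsto\nu^Tz(s)$ is maximal at $s=t$, so $\nu^Tf(z(t))=0$. The projection term in (2) therefore vanishes, and $z$ is a trajectory of the subgradient method. The constant trajectory $c$ solves (4), so $f(c)=0$ and $c$ is a saddle point. Hence $|z(t)-c|$ is constant. Proposition 7(iv), applied from each initial time, gives $z(\mathbb R)\subseteq\Omega$. ∎

### D. A general convergence criterion

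*Proof of Theorem 13.* Here $V$ is a linear subspace. For $w\in\operatorname{relint}F$ and $v\in V$, apply (3) to $w+hv$ and $w$, divide by $h^2$ and let $h\to0$. This gives $v^TB(w)v\le0$. By continuity, $\Pi B(w)\Pi$ is negative semi-definite for every $w\in F$.

Let $z\in\Omega$ and $r\in[0,1]$. Then $rz\in\Omega$, so (8) gives $\Pi f(rz)=rMz$. Differentiating in $r$ and using $z=\Pi z$, we obtain
$$\Pi A(rz)\Pi z+\Pi B(rz)\Pi z=Mz.\tag{9}$$
Take the inner product with $z$. Since $A(rz)$ and $M$ are skew-symmetric, $z^T\Pi B(rz)\Pi z=0$. Semi-definiteness then gives $\Pi B(rz)\Pi z=0$. So (9) reduces to
$$\Pi A(rz)\Pi z=Mz\qquad\text{for all }r\in[0,1].$$
The case $r=0$ is (5). Subtracting it from the case of general $r$ completes (6).

If no non-constant trajectory satisfies (5) and (6), then $\Omega$ consists of equilibrium points, and Proposition 7(iii) gives global convergence. Conversely, the matrix in (5) is skew-symmetric, so along any solution $|z(t+h)-z(t)|$ is independent of $t$ for each $h$. A non-constant trajectory satisfying (5) therefore cannot converge. ∎
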